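\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\def\E{\mathbb{E}}
\def\Z{\mathbb{Z}}
\def\R{\mathbb{R}}
\def\d{\mathrm{d}}
\def\e{\mathrm{e}}
\def\cA{\mathcal{A}}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\title{Input Resolution Needed for ISI Channels with One-bit Output Quantization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
An Inter-Symbol Interference (ISI) channel with a sign quantizer at its output carries nearly one bit per use if its input is continuous and strong enough. We determine, to first order in the number of taps $L$, the resolution that a uniformly quantized input needs for the same rate when power is unconstrained. Let $B_h$ be the frequency average of the positive part of the log-gain, measured in bits from the median gain. For each $\epsilon>0$, all large $L$ and every real channel, $B_h+\epsilon L$ input bits achieve rate $1-\epsilon$. With $B_h-\epsilon L$ bits, the capacity is at most $1-c(\epsilon)$ at every signal-to-noise ratio, where $c(\epsilon)>0$. In the worst case the threshold is half a bit per tap. With binary input, the smallest capacity among $L$-tap channels, each at its best signal-to-noise ratio, is $L^{-1/2}$ up to logarithmic factors.
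\end{abstract}

\section{Introduction}
Receivers that sample very fast may be able to keep only the sign of each sample. Ganti, Thangaraj and Mondal \cite{GTM} studied ISI channels with such a receiver, on the premise that the transmitter can afford a continuous input. They replaced the noise by a margin on the unquantized output, and gave zero-forcing schemes that reach one bit per channel use on invertible channels. A transmitter also has a converter of finite resolution, and we ask how far their premise can be weakened.

Capacities with a one-bit receiver are known for the memoryless Gaussian channel \cite{SDM} and, with a one-bit transmitter as well, for flat multiple-input single-output channels \cite{Nam}. Mo and Heath \cite{MoHeath} bound the high-power capacity of matrix channels with continuous input by counting sign patterns. The closest work for finite inputs is that of Zeitler, Singer and Kramer \cite{ZSK}. They show that an optimized, possibly non-uniform quantizer with as many regions as input letters loses nothing at infinite signal-to-noise ratio (SNR). They also give an ISI channel on which a slicer falls short of one bit. We know of no earlier result on how this loss depends on the channel length and the input resolution.

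In this work, the input takes $2^b$ equally spaced values and its power is unconstrained. For a real channel with $L$ taps and frequency response $f$, put
\begin{equation}
B_h=\frac1{2\pi}\int_0^{2\pi}\log_2^+\frac{|f(\lambda)|}{\operatorname{median}|f|}\,\d\lambda .
\label{eq:Bh}
\end{equation}
We prove the following as $L\to\infty$.
\begin{enumerate}
\item For every channel, the resolution needed for rates tending to one bit is $B_h+o(L)$ (Theorems \ref{thm:conv} and \ref{thm:ach}).
\item The worst-case capacity tends to one bit if and only if $\liminf b/L\ge1/2$ (Corollary \ref{cor:worst}).
\item For $1\le b\le L$, the worst-case capacity is $\sqrt{b/L}$ up to powers of $\log L$ (Corollary \ref{cor:worst}).
\end{enumerate}
The first two statements hold for both the exact noisy channel and the approximate channel of \cite{GTM}. The third is for the exact channel. A binary input alone, or a one-bit output alone, permits rates near one bit on every channel. Together they can drive the capacity to zero as the channel gets longer.

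Several classical ideas are used. The schemes rest on the noise-shaping trade-off of Gerzon and Craven \cite{GC}. The converse is related to the fact that finite-valued sequences with a spectral gap are periodic, which goes back to Szeg\H{o} and Helson (see \cite{BSW}), and it adapts a determinant argument of P\'olya \cite{Polya}. Our inputs need not have a spectral gap. The main step is to show that typical output \emph{signs} force the input to be almost absent from the strong half of the spectrum.

Section \ref{sec:model} sets up the model. Upper bounds are proved in Section \ref{sec:upper} and lower bounds in Section \ref{sec:ach}. Section \ref{sec:num} evaluates them in examples, and Section \ref{sec:end} lists what remains open.

\section{System Model}
\label{sec:model}
The channel is a real vector $h=(h_0,\dots,h_{L-1})$, in which zero taps are allowed. A delay has no effect on capacity and a single tap has capacity one, so we assume that $h_0$ and at least one other tap are nonzero. The output is
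\[
S_n=Q(Y_n+Z_n),\qquad Y_n=\sum_{k=0}^{L-1}h_kX_{n-k}.
\]
Here $Q(t)=1$ for $t\ge0$, $Q(t)=-1$ for $t<0$, and the $Z_n$ are independent $\mathcal N(0,\sigma^2)$ variables. The input alphabet is
\[
\cA_b=\{\pm1,\pm3,\dots,\pm(2^b-1)\},\qquad b\ge1 .
\]
Changing the step of the converter amounts to changing $\sigma$. We therefore define
\[
C(h,b)=\sup_{\sigma>0}\ \lim_{N\to\infty}\frac1N\max I(X;S),
\]
where the maximum is over distributions on $\cA_b^N$.

Let $M_h$ be the $N\times N$ circulant matrix of $h$. The approximate channel of \cite{GTM} has no noise and requires $|Y_n|\ge\delta$. With our alphabet the nonzero outputs are bounded away from zero, so for small $\delta$ its capacity is
\[
C^\circ(h,b)=\limsup_{N\to\infty}\frac1N\log|\mathcal S_N| .
\]
Here $\mathcal S_N$ is the set of patterns $Q(M_hx)$ for which $x\in\cA_b^N$ and $M_hx$ has no zero entry. Fano's inequality with $\sigma\to0$ gives $C^\circ(h,b)\le C(h,b)$.

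Logarithms are to base 2, $H_2$ is the binary entropy function, $\|\cdot\|$ is the Euclidean norm and $t_-=\max(-t,0)$. Let $f(\lambda)=\sum_kh_k\e^{jk\lambda}$, and let $\mu$ be the uniform probability measure on the circle. For $0<\alpha<1$, define $\tau_h(\alpha)$ by $\mu\{|f|>\tau_h(\alpha)\}=\alpha$, and put
\[
B_h(\alpha)=\int\log^+\frac{|f|}{\tau_h(\alpha)}\,\d\mu .
\]
The median gain is $\tau_h=\tau_h(1/2)$, and $B_h=B_h(1/2)$.

\noindent{\em Blocks}: Let $I_N$ be the maximum of $I(X;S_L,\dots,S_{N-1})$ for an input $X=(X_0,\dots,X_{N-1})$. These outputs are the same under linear and circular convolution. Cut a long input into blocks of length $N$. The last $N-L$ outputs of the blocks form a memoryless channel, and each remaining output carries at most one bit. So the capacity at noise level $\sigma$ lies between $I_N/N$ and $(I_N+L)/N$. Since $Z$ is independent of $X$, it is at most
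\begin{equation}
\frac1N\Big(L+\max H(S_L,\dots,S_{N-1}\mid Z)\Big).
\label{eq:block}
\end{equation}

\noindent{\em Sign patterns}: We use the following standard count \cite{Cover,WD}. If $W\subset\R^N$ is a subspace of dimension at most $d\le N/2$ and $z\in\R^N$ is fixed, then
\begin{equation}
|\{Q(w+z):w\in W\}|\le\sum_{i\le d}\binom Ni\le2^{NH_2(d/N)} .
\label{eq:count}
\end{equation}

\section{Upper Bounds on Capacity}
\label{sec:upper}
The converse has two parts. An output with typical signs cannot be much larger than the contribution of the weak half of the spectrum. If $b$ is too small, the inputs with such small outputs lie in a subspace of low dimension.

\subsection{Gain levels}
\begin{lemma}
\label{lem:gain}
(a) $B_h(\alpha)\le(L-1)\log\sec(\pi\alpha/2)$, and $\max|f|\le2^{3L/2}\tau_h$.

(b) For every $\epsilon>0$ there is $\gamma\in(0,1/2)$, independent of $L$ and $h$, such that the frequencies within distance $2\pi\gamma$ of $\{|f|>2^{\epsilon L}\tau_h\}$ form a set of measure at most $1/2-\gamma$.
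\end{lemma}
\begin{proof}
Let $p(z)=\sum_kh_kz^k$, with degree $\ell<L$ and roots $z_i$.

(a) Let $F$ be the subset of the unit circle on which $|p|\le\tau_h(\alpha)$. Its logarithmic capacity satisfies $\operatorname{cap}F\ge\sin(\pi\mu(F)/2)=\cos(\pi\alpha/2)$ \cite[Thm.~5.3.2]{Ransford}. Bernstein's lemma \cite[Thm.~5.5.7]{Ransford} gives
\[
\log^+\frac{|p(z)|}{\tau_h(\alpha)}\le\ell\Big(\int\log|z-w|\,\d\nu(w)-\log\operatorname{cap}F\Big),
\]
where $\nu$ is the equilibrium measure of $F$. On the unit circle, the integral has mean zero and is at most 1. Both claims follow.

(b) Put $a=(\epsilon L\ln2)/2$, and let $\phi(z)$ be $a^{-1}\ln(|p(z)|/\tau_h)$ clipped to $[0,1]$. The substitution $w=p(z)$ gives $\int_{\mathbb C}|\nabla\phi|^2=2\pi\ell/a$. By Dirichlet's principle, the Fourier coefficients of $\phi$ on the circle satisfy
\begin{equation}
\sum_k|k|\,|\hat\phi_k|^2\le\frac{\ell}{a}\le\frac{2}{\epsilon\ln2}.
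\label{eq:dirichlet}
\end{equation}

We claim that $\mu\{0<\phi<1\}\ge\gamma_0$ for some $\gamma_0=\gamma_0(\epsilon)>0$. Otherwise, by \eqref{eq:dirichlet}, a sequence of such functions converges in $L^2$ to the indicator of a set $\Gamma$ of measure $1/2$, and this indicator also satisfies \eqref{eq:dirichlet}. Parseval's identity and dominated convergence then give $\mu(\Gamma\triangle(\Gamma+t))=o(t)$ as $t\to0$. This function of $t$ is subadditive, so it vanishes identically. That contradicts $\mu(\Gamma)=1/2$. Hence
\[
\mu\{|f|>2^{\epsilon L/2}\tau_h\}\le1/2-\gamma_0 .
\]

Suppose $\lambda$ is outside this set but within $2\pi\gamma$ of $\{|f|>2^{\epsilon L}\tau_h\}$. Factoring $p$ gives
\[
a\le\sum_i\ln\Big(1+\frac{2\pi\gamma}{|\e^{j\lambda}-z_i|}\Big)\le\sum_i\sqrt{\frac{2\pi\gamma}{|\e^{j\lambda}-z_i|}} .
\]
The last sum has mean $O(L\sqrt\gamma)$, wherever the roots lie. So these $\lambda$ have measure $O(\sqrt\gamma/\epsilon)$, which is at most $\gamma_0-\gamma$ for small $\gamma$.
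\end{proof}

The bound $B_h\le(L-1)/2$ is nearly attained. Let $T_m$ be the Chebyshev polynomial of degree $m=\lfloor(L-1)/2\rfloor\ge1$, and take
\begin{equation}
\sum_kh_kz^k=z^mT_m(z+1+z^{-1}).
\label{eq:cheb}
\end{equation}
Here $|f|\le1$ exactly when $\cos\lambda\le0$, so $\tau_h=1$. The leading coefficient is $2^{m-1}$, and Jensen's formula gives $B_h\ge\int\log|f|\,\d\mu\ge m-1\ge L/2-2$.

\subsection{Sampling of band-limited vectors}
\label{sec:sampling}
Let $N$ be prime and $\omega=\e^{2\pi j/N}$. For a set $E=-E\subset\Z_N$ with $d$ elements, let $V_E$ be the $d$-dimensional space of real vectors whose discrete Fourier transform vanishes off $E$. Let $\psi_n$ be the projection of the $n$th unit vector on $V_E$. Then $\|\psi_n\|^2=d/N$, and $v_n=\langle v,\psi_n\rangle$ for $v\in V_E$. For $A\subset\Z_N$, let $v_A$ be the restriction of $v$ to $A$, and let $D(A)$ be the Gram determinant of $(\psi_n)_{n\in A}$.

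\begin{lemma}
\label{lem:det}
$D(A)>0$ whenever $|A|\le d$. If $A$ is a uniformly random set of size $d$, then $\E\ln(1/D(A))\le d\ln N$.
\end{lemma}
\begin{proof}
For $|A|=d$, we have $D(A)=N^{-d}|\det(\omega^{nk})_{n\in A,k\in E}|^2$. Chebotar\"ev's theorem says that every minor of the Fourier matrix of prime order is nonzero (see \cite{Tao}). This proves the first claim. The minor is an algebraic integer. Up to sign, its Galois conjugates are the minors for the sets $tA$, $1\le t<N$. Their product is a nonzero integer, so $\prod_tD(tA)\ge N^{-d(N-1)}$. Each $tA$ is uniformly distributed, and the second claim follows.
\end{proof}

Call $E=-E$ \emph{$\gamma$-admissible} if $|E|\le(1/2-\gamma)N$ and $E$ omits at least $\gamma N$ consecutive frequencies. The next two lemmas are trivial for empty $E$, so their proofs assume $d\ge1$.

\begin{lemma}
\label{lem:sample}
For all $\gamma,\kappa>0$ there is $c>0$ such that the following holds for all large primes $N$ and all $\gamma$-admissible $E$. With probability at least $1-2^{-cN}$, a uniformly random subset $A$ of $\Z_N$ satisfies
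\begin{equation}
\|v\|\le2^{\kappa N}\|v_A\|\quad\text{for all }v\in V_E .
\label{eq:sample}
\end{equation}
\end{lemma}
\begin{proof}
Put $\eta=2^{-\kappa N/3}$. We first find $\zeta=\zeta(\gamma,\kappa)\in(0,\gamma)$ such that, for every nonzero $v\in V_E$,
\begin{equation}
|\{n:|v_n|>\eta\|v\|\}|>\zeta N .
\label{eq:spread}
\end{equation}
Call this set $\Lambda$. For large $N$ it contains an index $n_0$ with $|v_{n_0}|\ge\|v\|/\sqrt N$. Suppose $|\Lambda|=r+1\le\zeta N$, and put
\[
q_n=\prod_{t\in\Lambda\setminus\{n_0\}}\frac{\omega^n-\omega^t}{\omega^{n_0}-\omega^t}.
\]
The $i$th smallest denominator has modulus at least $2i/N$. Hence $|q_n|\le N^r/r!\le(\e/\zeta)^{\zeta N}$. The vector $q$ occupies $r+1$ consecutive frequencies, so a modulation of it is orthogonal to $v$. This gives
\[
\|v\|/\sqrt N\le|v_{n_0}|\le N(\e/\zeta)^{\zeta N}\eta\|v\|,
\]
which is false for small $\zeta$ and large $N$. This proves \eqref{eq:spread}.

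Write $A=A_1\cup A_2$, where each index belongs to $A_1$ with probability $(1-\gamma)/2$ and to $A_2$ with probability $\rho=\gamma/(1+\gamma)$, all independently. Let $W\subset V_E$ be spanned by the eigenvectors of the quadratic form $\|v_{A_1}\|^2$ with eigenvalue below $\eta^2$.

With probability $1-o(1)$ we have $|A_1|\ge d$. In that case, choose $A'\subset A_1$ uniformly of size $d$. The smaller form $\|v_{A'}\|^2$ has eigenvalues in $(0,1]$ with product $D(A')$. So $\dim W\le\ln(1/D(A'))/\ln\eta^{-2}$, and Lemma \ref{lem:det} gives $\E\dim W=o(N)$. Changing one index of $A_1$ changes $\dim W$ by at most one, by interlacing. For fixed $\xi>0$ and large $N$, the bounded differences inequality therefore gives
\[
\Pr(\dim W>\xi N)\le\e^{-\xi^2N}.
\]

Fix $A_1$ with $\dim W\le\xi N$, where $\xi<1/2$. By \eqref{eq:count}, there are at most $2^{2NH_2(\xi)}$ sets of the form $\{n:|w_n|>1\}$ with $w\in W$. The probability that $A_2$ misses one of them of size above $\zeta N$ is at most $2^{2NH_2(\xi)}\e^{-\rho\zeta N}$. Choose $\xi$ so that this is exponentially small. Outside this event, \eqref{eq:spread} and scaling give $\|w_{A_2}\|\ge\eta\|w\|$ for all $w\in W$.

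Finally, write $v=w+w'$ with $w\in W$ and $w'\perp W$. Then $\eta\|w'\|\le\|v_{A_1}\|$ and $\eta\|w\|\le\|v_{A_2}\|+\|w'\|$. So $\|v\|\le3\eta^{-2}\|v_A\|\le\eta^{-3}\|v_A\|$.
\end{proof}

We now pass from subsets to sign patterns. The bijection in the proof is a form of the partition theorem of Samelson, Thrall and Wesler \cite{STW}.

\begin{lemma}
\label{lem:signs}
For all $\gamma,\kappa>0$ there is $c>0$ such that the following holds for all large primes $N$ and all $\gamma$-admissible $E$. All but at most $2^{(1-c)N}$ patterns $s\in\{-1,1\}^N$ satisfy
\begin{equation}
\|u\|\le2^{\kappa N}\max_n(s_nu_n)_-\quad\text{for all }u\in V_E .
\label{eq:signs}
\end{equation}
\end{lemma}
\begin{proof}
Put $t=2\sqrt N\,2^{2\kappa N/3}$. For a unit vector $g\in V_E$ and $A\subset\Z_N$, let $v^A$ minimize $\|v-g\|^2+t\|v_A\|^2$ over $V_E$. Equivalently,
\begin{equation}
\langle g,u\rangle=\langle v^A,u\rangle+t\sum_{n\in A}v^A_nu_n\quad\text{for all }u\in V_E .
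\label{eq:foc}
\end{equation}
The map $g\mapsto v^A$ is linear and invertible. So for almost every $g$, no $v^A$ has a zero entry. For such $g$, define $s=s(A)$ by
\[
s_n=-Q(v^A_n)\ \ (n\in A),\qquad s_n=Q(v^A_n)\ \ (n\notin A).
\]
Then $v^A$ is a local minimizer of the strictly convex function $\|v-g\|^2+t\sum_n(s_nv_n)_-^2$. Thus $s$ determines $v^A$, and also $A=\{n:s_nv^A_n<0\}$. So $A\mapsto s(A)$ is a bijection.

Suppose $A$ satisfies \eqref{eq:sample} with $\kappa/3$ in place of $\kappa$. Taking $u=v^A$ in \eqref{eq:foc} gives $\|v^A\|\le1/(2\sqrt N)$, and hence $\sum_n|v_n^A|\le1/2$. For general $u$, \eqref{eq:foc} now gives
\begin{equation}
\langle g,u\rangle\le\frac{\|u\|}{2\sqrt N}+\frac t2\max_n(s_nu_n)_- .
\label{eq:cert}
\end{equation}
By Lemma \ref{lem:sample} and the bijection, \eqref{eq:cert} holds for all $u$, except for an exponentially small fraction of the patterns $s$.

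Apply this to the $2d$ vectors $\pm g_i$, where $(g_i)$ is a generic orthonormal basis of $V_E$, and discard all the exceptional patterns. For each $u$, one of these vectors has $\langle g,u\rangle\ge\|u\|/\sqrt N$. Hence $\|u\|\le t\sqrt N\max_n(s_nu_n)_-$, which implies \eqref{eq:signs} for large $N$.
\end{proof}

\subsection{Integer inputs with small outputs}
\begin{lemma}
\label{lem:quiet}
Let $b\le B_h-\epsilon L$ and $k=\lceil2L/\epsilon\rceil$, with $L$ large in terms of $\epsilon$. For every $M\ge k$, the vectors $x\in\cA_b^M$ with
\begin{equation}
|(h*x)_n|\le2^{b+\epsilon L/2}\tau_h\qquad(L\le n<M)
\label{eq:quiet}
\end{equation}
span a space of dimension less than $k$.
\end{lemma}
\begin{proof}
First let $M=k$. Let $T$ be the $(k-L)\times k$ matrix that produces the outputs in \eqref{eq:quiet}, and put $G=I+\tau_h^{-2}T^{\mathsf T}T$. The matrix $I+\tau_h^{-2}TT^{\mathsf T}$ has the same determinant as $G$, and it is Toeplitz with symbol $1+|f|^2/\tau_h^2$. An $n\times n$ Toeplitz determinant is at least the $n$th power of the geometric mean of its positive symbol \cite{GS}. So $\det G\ge2^{2B_h(k-L)}$.

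Let the columns of $U$ be any $k$ of the vectors in question. Each has $x^{\mathsf T}Gx\le2k\,2^{2b+\epsilon L}$. Hadamard's inequality for $U^{\mathsf T}GU$ gives
\begin{align*}
(\det U)^2&\le(2k)^k\,2^{k(2b+\epsilon L)-2B_h(k-L)}\\
&\le(2k)^k\,2^{-k\epsilon L+2B_hL}\le(2k)^k\,2^{-L^2}<1,
\end{align*}
where we used $B_h\le L/2$. Since $\det U$ is an integer, it is zero. So some nonzero $q\in\R^k$ is orthogonal to all the vectors.

For general $M$, every window of $k$ consecutive entries of $x$ is orthogonal to $q$. These are $M-k+1$ independent linear conditions.
\end{proof}

\subsection{Resolution threshold}
\begin{theorem}
\label{thm:conv}
For every $\epsilon>0$ there are $c>0$ and $L_0$ such that, for all $L\ge L_0$ and every channel with $L$ taps,
\[
b\le B_h-\epsilon L\quad\Longrightarrow\quad C(h,b)\le1-c .
\]
\end{theorem}
\begin{proof}
Put $\epsilon'=\epsilon/8$ and $m=\lceil\epsilon'L\rceil$. Let $\gamma$ be given by Lemma \ref{lem:gain}(b) for $\epsilon'$. Let $N$ be a prime in $[KL,2KL]$. The constant $K$ is chosen large in terms of $\epsilon$, and then $L$ is taken large. Define
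\[
E_0=\{i\in\Z_N:|f(2\pi i/N)|>2^{\epsilon'L}\tau_h\}
\]
and $E=E_0+\{-m,\dots,m\}$.

We may assume $m+1\le\gamma N/4$. The arcs of length $2\pi/N$ starting at the points $2\pi i/N$, $i\in E$, then lie in the set of Lemma \ref{lem:gain}(b). So $|E|\le(1/2-\gamma)N$. Around any point outside that set, $E$ omits at least $\gamma N$ consecutive frequencies. Thus $E$ is $\gamma$-admissible.

For $x\in\cA_b^N$, write $y=M_hx=u+r$, where $u$ is the projection of $y$ on $V_{E_0}$. Put $\theta=2^{b+\epsilon'L}\tau_h\sqrt N$. By the definition of $E_0$ and Lemma \ref{lem:gain}(a),
\[
\|r\|\le\theta,\qquad\|u\|\le2^{3L/2}\theta .
\]

\emph{Strong noise, $\sigma\ge N^2\theta$.} The probability that $Q(y+Z)\ne Q(u+Z)$ is at most $\sum_n|r_n|/\sigma\le1/N$. Given $Z$, the pattern $Q(u+Z)$ takes at most $2^{NH_2(1/2-\gamma)}$ values by \eqref{eq:count}. So \eqref{eq:block} is at most $H_2(1/2-\gamma)+(L+2)/N$. For large $K$ this is bounded away from 1.

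\emph{Weak noise, $\sigma<N^2\theta$.} With probability at least $1-1/N$, we have $\max_n|Z_n|\le N\sigma$. Fix such a $Z$. Call $s\in\{-1,1\}^N$ \emph{attainable} if some input gives $s_n=Q(y_n+Z_n)$ for $L\le n<N$. The first $L$ entries of $s$ are free.

Take an attainable $s$ and a corresponding input. For $L\le n<N$ we have $s_nu_n\ge-2N^3\theta$. To control the other entries, set
\[
v_n=u_n\sin^{2m}(\pi n/N),
\]
so that $v\in V_E$. For $0\le n<L$ and large $K$,
\[
|v_n|\le(\pi/K)^{2m}2^{3L/2}\theta\le\theta .
\]
Hence $\max_n(s_nv_n)_-\le2N^3\theta$.

Apply Lemma \ref{lem:signs} with $\kappa=\epsilon'/(2K)$, and call its constant $c_0$. If $s$ is not one of its exceptional patterns, then $\|v\|\le2^{\epsilon'L}\cdot2N^3\theta$. On the integer interval $J=[N/4,3N/4]$, the window $\sin^{2m}(\pi n/N)$ is at least $2^{-m}$. So, for large $L$ and $n\in J$,
\[
|y_n|\le\theta+2^{m+\epsilon'L}\cdot2N^3\theta\le2^{b+\epsilon L/2}\tau_h .
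\]

By Lemma \ref{lem:quiet}, $x_J$ lies in a fixed subspace of dimension less than $k=\lceil2L/\epsilon\rceil$. The same is then true of $y_{J'}$, where $J'$ is $J$ without its first $L$ indices. For large $K$ we have $|J'|\ge0.4N$, $k\le N/2$ and $H_2(k/N)\le0.1$. By \eqref{eq:count}, $s_{J'}$ takes at most $2^{0.1N}$ values. So there are at most $2^{0.7N}$ attainable patterns that are not exceptional.

In all, at most $2^{(1-c_0)N}+2^{0.7N}$ patterns are attainable. Each possible value of $(S_L,\dots,S_{N-1})$ accounts for exactly $2^L$ of them. The excluded values of $Z$ add at most one bit to the conditional entropy. So \eqref{eq:block} is at most $1-\min(c_0,0.3)+2/N$.
\end{proof}

\subsection{Integer-tap channels}
Theorem \ref{thm:conv} locates the threshold but gives only a small loss below it. For integer taps the loss can be nearly total, because a small output must be exactly zero. The channels below come from the Hilbert--Fekete construction of small integer polynomials \cite{Fekete}.

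\begin{theorem}
\label{thm:integer}
Let $L\ge3$ and $0<\alpha\le1/2-L^{-2}$, and suppose that
\begin{equation}
2^{b+2}L^2\cos^{(L-3)/2}(\pi\alpha/2)<1 .
\label{eq:fek}
\end{equation}
Then some channel with $L$ integer taps has
\[
C(h,b)\le H_2(\alpha+L^{-2})+1/L .
\]
\end{theorem}
\begin{proof}
Put $\varrho=\cos(\pi\alpha/2)$ and $F=\{\e^{j\lambda}:\pi\alpha\le|\lambda|\le\pi\}$. On $F$, the quantity $z+z^{-1}$ ranges over an interval of length $4\varrho^2$. The monic Chebyshev polynomial $\tilde T_i$ of this interval is bounded there by $2\varrho^{2i}$. Define $p_{2i}=z^i\tilde T_i(z+z^{-1})$ and $p_{2i+1}=zp_{2i}$. Then $p_k$ is real and monic of degree $k$, and $|p_k|\le2\varrho^{k-1}$ on $F$.

Write $\sum_{k<L}h_kz^k=\sum_{k<L}c_kp_k$. The $c_k$ are real linear forms in $h$ with determinant one. The numbers $\varrho^{(L-1)/2-k}$ have product one. By Minkowski's linear forms theorem, some nonzero integer vector $h$ has $|c_k|\le\varrho^{(L-1)/2-k}$ for all $k$. Its gain on $F$ is at most $2L\varrho^{(L-3)/2}$.

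Take $N=L^2$. Write $y=M_hx=u+r$, where $u$ is the component at frequencies $|\lambda|<\pi\alpha$. Then $u$ lies in a fixed space of dimension at most $\alpha N+1$, and $\|r\|<1/2$ by \eqref{eq:fek}. Since $y_n$ is an integer,
\[
Q(y_n+Z_n)=Q\big(u_n-\lceil-Z_n\rceil+\tfrac12\big).
\]
The result follows from \eqref{eq:block} and \eqref{eq:count}.
\end{proof}

\section{Achievable Schemes}
\label{sec:ach}
Both schemes move the rounding error away from the frequencies at which the channel is strong. Fix $\alpha$, and write $\tau=\tau_h(\alpha)$ and $B=B_h(\alpha)$. The function $2^B\min(1,\tau/|f|)$ is even, continuous and positive, and its geometric mean is one. It is therefore the gain of a real, causal, minimum-phase filter $a=(1,a_1,a_2,\dots)$. If $\hat a$ is its frequency response, then
\begin{equation}
|\hat a|\le2^B,\qquad|f\hat a|=2^B\min(|f|,\tau).
\label{eq:ntf}
\end{equation}
Given a real target $x^*$, choose odd integers $x_0,x_1,\dots$ in turn, with $x_n$ near $m_n$, where
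\begin{equation}
m_n=x_n^*+\sum_{k=1}^na_ke_{n-k},\qquad e_n=x_n-m_n .
\label{eq:sd}
\end{equation}
Then $x=x^*+a*e$.

\subsection{Zero-forcing with noise shaping}
We invert the channel only on its strong frequencies. The next lemma supplies enough sign patterns there, with a margin that costs $o(L)$ bits. The notation is that of Section \ref{sec:sampling}.

\begin{lemma}
\label{lem:many}
Fix $\gamma>0$. For all large primes $N$, all $0<q\le1/2$ and all $E=-E$ with $|E|\ge(q+\gamma)N$, the vectors $v\in V_E$ with
\[
\|v\|\le1,\qquad\min_n|v_n|\ge2^{-\sqrt N}
\]
have at least $2^{N(H_2(q)-\gamma)}$ different sign patterns.
\end{lemma}
\begin{proof}
Order the vectors $\psi_n$ at random. For $i\le d$, let $r_i\in(0,1]$ be the distance of the $i$th from the span of the earlier ones. By symmetry, $\E\ln(1/r_i)$ is nondecreasing in $i$. By Lemma \ref{lem:det}, its sum over $i\le d$ is at most $(d/2)\ln N$. With $k=\lfloor qN\rfloor$, this gives $\E\ln(1/r_i)\le(\ln N)/(2\gamma)$ for $i\le k+1$.

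Let $A$ be a uniformly random set of size $k$. Let $r(n)>0$ be the distance of $\psi_n$ from the span of $\{\psi_i:i\in A\setminus\{n\}\}$. For a random $n$ in $A$ or outside $A$, it is distributed as $r_k$ or $r_{k+1}$, respectively. Put $\eta=2^{-N^{1/3}}$. By Markov's inequality, the expected number of $n$ with $r(n)<\eta$ is $o(N)$.

Let $g$ be a standard Gaussian vector in $V_E$, independent of $A$. Its projection on $\{v\in V_E:v_A=0\}$ has the form
\[
v=g+\sum_{i\in A}t_i\psi_i .
\]
For $n\notin A$, the entry $v_n$ is $\mathcal N(0,r(n)^2)$ given $A$, and is almost surely nonzero. Set $s_n=Q(v_n)$ for $n\notin A$ and $s_i=Q(t_i)$ for $i\in A$.

Every $u$ in the cone $\{u\in V_E:s_nu_n\ge0\text{ for all }n\}$ satisfies $\langle v-g,u-v\rangle=\sum_{i\in A}t_iu_i\ge0$. So $v$ is the point of this cone nearest to $g$. Hence $(g,s)$ determines $v$ and its zero set $A$, and
\[
H(s)\ge H(s\mid g)\ge\log\binom Nk=NH_2(q)-o(N).
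\]

It remains to create a margin. For $i\in A$, there is a unit vector $w^{(i)}\in V_E$ that vanishes on $A\setminus\{i\}$ and has $i$th entry $r(i)$. Put
\[
u=v+\frac{\eta^2}{2N}\sum_{i\in A}s_iw^{(i)} .
\]
Then $s_nu_n\ge\eta^3/(2N)$ if $n\in A$ and $r(n)\ge\eta$. The same holds if $n\notin A$ and $|v_n|\ge\eta^2$. The expected number of other indices is $o(N)$.

Let $u'=u+\eta^4g'$, where $g'$ is an independent copy of $g$. The entries of $g'$ have variance $d/N\ge\gamma$. So with probability $1-o(1)$,
\[
\|g'\|\le N,\qquad\|u'\|\le N,\qquad\min_n|u'_n|\ge\eta^5 .
\]
On this event, $u'/N$ meets the conditions of the lemma. The expected Hamming distance between $Q(u')$ and $s$ is $o(N)$, so Fano's inequality gives $H(Q(u'))\ge NH_2(q)-o(N)$. The complement of the event contributes $o(N)$ to this entropy, and the count follows.
\end{proof}

\begin{theorem}
\label{thm:ach}
For every $\epsilon>0$ there is $L_0$ such that, for all $L\ge L_0$, every channel with $L$ taps and all $0<\alpha\le1/2$,
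\[
b\ge B_h(\alpha)+\epsilon L\quad\Longrightarrow\quad C^\circ(h,b)\ge H_2(\alpha)-\epsilon .
\]
\end{theorem}
\begin{proof}
Let $K$ be large in terms of $\epsilon$, and let $N$ be a prime in $[KL,2KL]$. We may assume $q=\alpha-2/K>0$, since otherwise $H_2(\alpha)\le\epsilon$. Let $E=\{i:|f(2\pi i/N)|>\tau\}$. The set $\{|f|>\tau\}$ consists of fewer than $L$ arcs, so $|E|\ge\alpha N-L\ge(q+1/K)N$. Apply Lemma \ref{lem:many} with $\gamma=1/K$.

For each resulting vector $v$, solve
\[
M_hx^*=y^*,\qquad y^*=N2^{B+\sqrt N}\tau\,v,
\]
with $x^*\in V_E$. Then $\|x^*\|\le N2^{B+\sqrt N}$ and $|y^*_n|\ge N2^B\tau$.

Let $h_\ell$ be the last nonzero tap. Attach a cyclic prefix of length $\ell$ to $x^*$, and run \eqref{eq:sd} with $x_n$ a nearest odd integer to $m_n$. Then $\|e\|\le\sqrt{2N}$. By \eqref{eq:ntf}, rounding changes each output by at most $2^B\tau\sqrt{2N}$. So the last $N$ outputs of the block are nonzero and have signs $Q(v)$. For large $L$ we also have
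\[
|x_n|\le N2^{B+\sqrt N}+2^B\sqrt{2N}<2^{B+\epsilon L}\le2^b,
\]
so $x_n\in\cA_b$.

Concatenate such blocks cyclically, with $\ell$ guard symbols between neighbors. The outputs at guard times involve a guard symbol through $h_0$, and those at prefix times involve one through $h_\ell$. If the guard symbols are independent and uniform on $\cA_b$, each of these $2\ell$ outputs vanishes with probability at most $2^{-b}<1/(2L)$. So some choice makes all of them nonzero. The rate is at least $(H_2(q)-1/K)N/(N+2\ell)$, which exceeds $H_2(\alpha)-\epsilon$ for large $K$.
\end{proof}

\subsection{Noise shaping with random rounding}
For small $b$ there is no room for a target signal, so we let the rounding error carry the information.

\begin{theorem}
\label{thm:random}
There is an absolute constant $c>0$ such that, for all large $L$, every channel with $L$ taps and all $1\le b\le L$,
\[
C(h,b)\ge c\sqrt{\frac{b}{L\log L}} .
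\]
\end{theorem}
\begin{proof}
Put $\theta=1/(384\ln L)$ and $\alpha=\sqrt{\theta b/(2L)}$. On $[0,1/2]$ we have $\log\sec(\pi\alpha/2)\le2\alpha^2$, so Lemma \ref{lem:gain}(a) gives $B\le\theta b$. By \eqref{eq:ntf} and convexity,
\[
\sum_{k\ge1}a_k^2\le4^{\theta b}-1\le\theta(4^b-1)\le3\theta(2^b-1)^2 .
\]

Run \eqref{eq:sd} with $x^*=0$. Let $x_n$ be either the largest odd integer at most $m_n-1/2$ or the smallest odd integer at least $m_n+1/2$, chosen at random with conditional mean $m_n$. Given the past, $e_n$ has mean zero and variance at least $1/4$, and lies in an interval of length at most 4. Hoeffding's lemma gives, for every fixed finitely supported $w$,
\begin{equation}
\E\exp\langle w,e\rangle\le\exp(2\|w\|^2).
\label{eq:subg}
\end{equation}
We have $x_n\in\cA_b$ whenever $|m_n|\le(2^b-1)/2$. By \eqref{eq:subg}, this condition fails with probability at most $2\exp(-1/(96\theta))=2L^{-4}$. Transmit $X$, the sequence $x$ clipped to $\cA_b$.

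Let $g=h*a$, and let $y=g*e$ be the noiseless output without clipping. With $\nu=2^B\tau$, \eqref{eq:ntf} shows that $g$ has gain at most $\nu$ and that $\|g\|^2\ge\alpha\nu^2$. For all large $n$ we have $\E y_n^2\ge\|g\|^2/5$, while \eqref{eq:subg} gives $\E y_n^4=O(\|g\|^4)$. By H\"older's inequality, $\E|y_n|$ is at least an absolute constant times $\|g\|$.

If $S_n\ne Q(y_n)$, then either $|y_n|\le|Z_n|$ or one of the last $L$ inputs was clipped. Hence
\[
\E y_nS_n\ge\E|y_n|-2\sigma-2\sqrt{2L^{-3}\,\E y_n^2}\ge c_1\sqrt\alpha\,\nu
\]
for large $L$, small $\sigma$ and large $n$, where $c_1>0$ is absolute.

On a block of length $N$, \eqref{eq:subg} gives $\E\exp(t\langle y,s\rangle)\le\exp(2t^2\nu^2N)$ for every fixed pattern $s$. Data processing and the variational formula for relative entropy give, in nats and for $t>0$,
\[
I(X;S)\ge I(e;S)\ge t\,\E\langle y,S\rangle-2t^2\nu^2N .
\]
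Taking $t=c_1\sqrt\alpha/(4\nu)$ and $N\to\infty$ yields a rate of at least $c_1^2\alpha/8$.
\end{proof}

The bounds can now be collected for the worst channel. Let $C_L(b)=\inf_hC(h,b)$ over channels with $L$ taps, and put
\[
\Phi(\beta)=H_2\Big(\min\Big\{\frac12,\ \frac2\pi\arccos2^{-\beta}\Big\}\Big).
\]

\begin{corollary}
\label{cor:worst}
Let $b=b(L)$ and $L\to\infty$.

(a) $C_L(b)\to1$ if and only if $\liminf b/L\ge1/2$.

(b) If $b/L\to\beta>0$, all limit points of $C_L(b)$ lie in $[\Phi(\beta),\Phi(2\beta)]$.

(c) There are absolute constants $c,c'>0$ such that, for large $L$ and $1\le b\le L$,
\[
c\sqrt{\frac b{L\log L}}\le C_L(b)\le c'\sqrt{\frac{b+\log L}L}\,\log L .
\]
Parts (a) and (b) also hold with $C^\circ$ in place of $C$.
\end{corollary}
\begin{proof}
Theorem \ref{thm:ach} and Lemma \ref{lem:gain}(a) give the limiting rate $H_2(\alpha)$ for every $\alpha\le1/2$ with $\log\sec(\pi\alpha/2)<\liminf b/L$. This proves sufficiency in (a) and the lower bound in (b). Necessity in (a) is Theorem \ref{thm:conv} for the channel \eqref{eq:cheb}. The upper bound in (b) is Theorem \ref{thm:integer} for any $\alpha<1/2$ with $\cos(\pi\alpha/2)<2^{-2\beta}$; if there is none, then $\Phi(2\beta)=1$.

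The lower bound in (c) is Theorem \ref{thm:random}. Since $\cos t\le\e^{-t^2/2}$ on $[0,\pi/2]$, condition \eqref{eq:fek} holds when $\alpha$ is a large constant times $\sqrt{(b+\log L)/L}$. Theorem \ref{thm:integer} then gives the upper bound in (c), which is trivial if this $\alpha$ exceeds $1/4$.
\end{proof}

The lower bound in (c) fails for the approximate channel. For $h=(1,1)$ and $b=1$, only constant inputs avoid a zero output, so $C^\circ=0$.

\section{Numerical examples}
\label{sec:num}
The partial-response channel with transfer function $(1+z)^{L-1}$ has gain $|2\cos(\lambda/2)|^{L-1}$ and median gain $2^{(L-1)/2}$. With $\mathsf G$ denoting Catalan's constant, \eqref{eq:Bh} gives
\[
B_h=(L-1)\Big(\frac{\mathsf G}{\pi\ln2}-\frac14\Big)\approx0.171\,(L-1).
\]
The threshold for this family is thus about $0.171$ bit per tap, against $0.5$ for the family \eqref{eq:cheb}.

Table \ref{tab:phi} evaluates Corollary \ref{cor:worst}(b). In the limit, a tenth of a bit per tap guarantees more than three quarters of the full rate, although the full rate needs five times that resolution.
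\begin{table}[htb]
\centering
\caption{Limiting worst-case capacity for $b\sim\beta L$, to two decimals}
\label{tab:phi}
\begin{tabular}{c|ccccc}
$\beta$&0.01&0.05&0.1&0.2&0.5\\ \hline
lower bound $\Phi(\beta)$&0.38&0.65&0.79&0.91&1\\
upper bound $\Phi(2\beta)$&0.49&0.79&0.91&0.99&1
\end{tabular}
\end{table}

Theorem \ref{thm:integer} also applies at finite lengths. For $b=1$, condition \eqref{eq:fek} holds with $(L,\alpha)=(10^3,0.161)$ and $(10^4,0.058)$. So there are channels of these lengths whose binary-input capacities are below $0.64$ and $0.32$ bit, respectively, at every SNR.

\section{Concluding Remarks}
\label{sec:end}
For rates tending to one bit, the continuous input of \cite{GTM} can be replaced by a uniform converter with $B_h+o(L)$ bits, and the leading term cannot be reduced. This result is asymptotic, and its constants were not made explicit. Its converse is informative when $B_h$ is of order $L$, which requires a gain that varies exponentially in $L$ across the band.

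Equal spacing of the levels cannot simply be dropped. Take $K>1$ with $K|h_0|>\sum_{k\ge1}|h_k|$, and send blocks $x_n=\pm K^n$, $0\le n<M$. From time $L-1$ in each block, the newest input decides the output sign. So $2M$ levels give rate at least $1-L/M$, at the price of an exponentially large dynamic range.

The worst-case capacity below half a bit per tap remains open, since the bounds in Corollary \ref{cor:worst}(b) differ by a factor of two in $b$. So do the power of the logarithm for binary input and the joint trade-off between resolution and transmit power.

\end{document}
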